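\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ett}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Note on Sums of Stochastic Lipschitz Coefficients\\ for Reflected BSDEs in Infinite Horizon}
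\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Brownian filtration, we call a stochastic Lipschitz coefficient admissible if every stochastic exponential whose integrand it dominates is a martingale. This is a hypothesis of Perninge's theorem on reflected BSDEs in infinite horizon. Our main result is that a process can be added to every admissible coefficient without loss of admissibility if and only if it has a version that is square integrable along every continuous path with finite lifetime, exploding paths included. The same condition decides when one summand can be exchanged for another, and which drifts can be added to every Girsanov kernel. We also show that every locally square integrable coefficient is a sum of two admissible ones, and we determine the possible sets of admissible combinations of finitely many coefficients. As an application we decide when the reflected BSDE of robust optimal stopping, with continuous coefficients and exponentially decaying data, stays well posed whenever a given source of ambiguity is added.
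\end{abstract}

\section{Introduction}
The theory of non-linear backward stochastic differential equations (BSDEs) in \cite{PP} and of their reflected versions in \cite{EKPPQ,HLW} was built for drivers with deterministic Lipschitz coefficients. In control problems the coefficient of the $z$-variable is often an unbounded process $L$. This case has been treated by placing exponential weights on the data (see \cite{BK} and, for recent results, \cite{ZLHF,ZZF}), by assuming that $L$ is of BMO type \cite{BC}, and by assuming that $L$ grows linearly in the state \cite{EHO}.

Perninge \cite{Per} studies the reflected BSDE
\begin{align}\label{eq:rbsde}
\begin{cases}
Y_t=Y_T+\int_t^T f(s,Y_s,Z_s)ds-\int_t^T Z_sdW_s+K_T-K_t,\quad 0\le t\le T<\infty,\\
\lim_{T\to\infty}Y_T=0,\qquad Y\geq S,\qquad \int_0^\infty(Y_t-S_t)dK_t=0.
\end{cases}
\end{align}
Besides integrability of the data, he asks of $L$ only the property that a change of measure requires:
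\begin{align}\label{eq:adm}
\E\Big[e^{\int_0^T\zeta_tdW_t-\frac12\int_0^T|\zeta_t|^2dt}\Big]=1\quad\text{for all $T\ge0$ and all $\zeta$ with $|\zeta|\le L$.}
\end{align}
We call such coefficients \emph{admissible}. Drivers are usually assembled from several terms, and their coefficients then add up. This causes no difficulty among bounded coefficients, among BMO coefficients or among those of linear growth, since each of these classes is closed under addition. For \eqref{eq:adm} it raises the question that we answer in this note:
\begin{center}
\emph{Which processes can be added to every admissible coefficient?}
\end{center}

The answer involves no moments. We call $M$ \emph{pathwise finite} if it can be written as $M_t=m(t,W)$, where $m$ is non-anticipative and
\begin{align}\label{eq:pf}
\int_0^u m(t,x)^2dt<\infty\quad\text{for every $u\in(0,\infty)$ and every continuous $x:[0,u)\to\R^d$.}
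\end{align}
The path $x$ need not have a limit at $u$. For example, $g(W_{t/2})$ is pathwise finite for every continuous $g\ge0$, while $|W_t|$ is not. In Theorem~\ref{thm:main} we prove that, for an admissible coefficient $B$ and any coefficient $B'$,
\begin{align*}
\big(L+B\text{ admissible}\ \Rightarrow\ L+B'\text{ admissible}\big)\text{ for all }L\quad\Longleftrightarrow\quad (B'-B)^+\text{ is pathwise finite.}
\end{align*}
The case $B=0$ answers the question. The same condition describes the drifts that can be added to every Girsanov kernel (Theorem~\ref{thm:kernel}).

Two further results show how far the admissible class is from being convex. Every coefficient is the sum of two coefficients whose multiples are all admissible (Proposition~\ref{prop:split}). Moreover, the sets $\{c\in\R^n_+:\sum_i c_iL^i\text{ is admissible}\}$ are exactly the downward closed $G_\delta$ sets that contain the origin (Theorem~\ref{thm:region}).

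In robust optimal stopping, $L$ is the radius of ambiguity about the drift. Our results show that the linear growth coefficients used in the application in \cite{Per} are not harmless as summands. For every $k\ge0$ there is a continuous admissible $L$ such that \eqref{eq:rbsde} with coefficient $L_t+c(1+\sup_{s\le t}|W_s|)$ is well posed, in the sense of Section~\ref{sec:rbsde}, exactly when $c\le k$.

Much is known about a single stochastic exponential. Its martingale property is equivalent to non-explosion under the measure it would define \cite{Fol,Ruf}, and there are exact tests for diffusions in one dimension \cite{MU} and in several \cite{BX}. The sufficiency of \eqref{eq:pf} is a variant of this principle. It is also known from examples that a multiple of a Girsanov kernel need not be a kernel \cite{Kaz,CS}. We know of no earlier description of the perturbations that preserve either the martingale property or \eqref{eq:adm}, and our main contribution is the necessity of \eqref{eq:pf}. Its proof combines three classical devices: ordinal ranks obtained by transfinite derivation \cite{Del}, chattering controls \cite{War}, and sequential tests of power one \cite{Rob}.

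Section~\ref{sec:prelim} contains notation and the standard facts that we use. The results on sums are proved in Section~\ref{sec:sums}. In Section~\ref{sec:appl} we make \eqref{eq:pf} explicit for Markovian coefficients and draw the consequences for \eqref{eq:rbsde}.

\section{Preliminaries\label{sec:prelim}}
Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mcF,\Prob)$, and let $\bbF=(\mcF_t)_{t\ge0}$ be its augmented filtration. All processes are progressively measurable, and products of vectors are scalar products. We use the following terminology:
\begin{itemize}
\item A \emph{coefficient} is a process $L\ge0$ whose \emph{energy} $A^L_t:=\int_0^tL_s^2ds$ is a.s.\ finite for every $t$. When a horizon $T$ is fixed, we write $\sigma^L_n:=\inf\{t:A^L_t\ge n\}\wedge T$. Almost surely, $\sigma^L_n=T$ for all large $n$.
\item A \emph{drift} is an $\R^d$-valued process $\zeta$ such that $|\zeta|$ is a coefficient. It has \emph{bounded energy} if $\int_0^\infty|\zeta_t|^2dt\le a$ for a constant $a$. We set $W^\zeta:=W-\int_0^\cdot\zeta_sds$ and
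\[
\mcE(\zeta*W)_t:=e^{\int_0^t\zeta_sdW_s-\frac12\int_0^t|\zeta_s|^2ds}.
\]
\item A drift $\zeta$ is a \emph{kernel} if $\mcE(\zeta*W)$ is a martingale. Then $\bbQ^\zeta(G):=\E[\mcE(\zeta*W)_T\ett_G]$ defines consistent probability measures on the $\sigma$-algebras $\mcF_T$, under which $W^\zeta$ is a Brownian motion on $[0,T]$.
\item $\mcZ^L$ is the set of drifts with $|\zeta|\le L$. The coefficient $L$ is \emph{admissible} if all members of $\mcZ^L$ are kernels. Note that $\mcZ^{L+M}=\mcZ^L+\mcZ^M$.
\item A \emph{functional} is a Borel map $m:[0,\infty)\times C([0,\infty);\R^d)\to[0,\infty)$ with $m(t,x)=m(t,x_{\cdot\wedge t})$. It is a \emph{version} of $M$ if $M_t=m(t,W)$, $dt\times d\Prob$-a.e. Every coefficient has a version.
\item A \emph{path with lifetime} $u\in(0,\infty)$ is a continuous map $x:[0,u)\to\R^d$. For such a path, $m(t,x)$ is defined for all $t<u$.
\item $e_1$ is the first unit vector of $\R^d$.
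\end{itemize}

\subsection{Prior results on stochastic exponentials and reflected BSDEs}
The following facts are standard.

\begin{lem}\label{lem:std}
Let $\zeta$ be a drift and $T>0$.
\begin{enumerate}[a)]
\item If $\theta$ is a kernel and $\zeta$ has energy at most $a$, then $\theta+\zeta$ is a kernel and $\E^{\bbQ^\theta}[(d\bbQ^{\theta+\zeta}/d\bbQ^\theta)^2]\le e^a$ on $\mcF_T$. In particular, $\bbQ^\zeta(G)\le e^{a/2}\Prob(G)^{1/2}$ for $G\in\mcF_T$.
\item Suppose that there are kernels $\zeta^k$ and events $G_k\in\mcF_T$ such that $\zeta=\zeta^k$ on $[0,T]$ outside $G_k$, and $\inf_k\bbQ^{\zeta^k}(G_k)=0$. Then $\E[\mcE(\zeta*W)_T]=1$.
\item Suppose that there are stopping times $\tau_k\le T$ and events $G_k\in\mcF_{\tau_k}$ such that $\Prob(G_k)\to0$ and $\inf_k\E[\mcE(\zeta*W)_{\tau_k}\ett_{G_k}]>0$. Then $\zeta$ is not a kernel.
\end{enumerate}
\end{lem}

\begin{proof}
For a), write $\mcE((\theta+\zeta)*W)=\mcE(\theta*W)\mcE(\zeta*W^\theta)$, apply Novikov's criterion under $\bbQ^\theta$, and use $\mcE(\zeta*W^\theta)^2\le e^a\mcE(2\zeta*W^\theta)$. In b) the two exponentials agree outside $G_k$, so that $\E[\mcE(\zeta*W)_T]\ge1-\bbQ^{\zeta^k}(G_k)$. In c), if $\zeta$ were a kernel, the expectations would equal $\E[\mcE(\zeta*W)_T\ett_{G_k}]$, which tends to zero.
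\end{proof}

\begin{rem}
In \cite{Per}, $L$ is continuous and \eqref{eq:adm} is required for c\`adl\`ag $\zeta$ only. This gives the same class. Indeed, let $\zeta=L\nu$, with $|\nu|\le1$, have defect $1-\E[\mcE(\zeta*W)_T]>\delta>0$. For $k=0,1,\dots$ in turn, replace $\nu$ on $[\sigma^L_k,\sigma^L_{k+1})$ by a right-continuous step process in the unit ball. A close approximation changes the exponential at $\sigma^L_{k+1}$ little in $L^1$, so the defect can be kept above $\delta$. The resulting drift $\zeta'$, set to zero from time $T$ on, is c\`adl\`ag. It satisfies $\E[\mcE(\zeta'*W)_{\sigma^L_k}\ett_{[\sigma^L_k<T]}]>\delta$ for all $k$, and Lemma~\ref{lem:std}.c applies.
\end{rem}

We use the next theorem up to a bounded stopping time $\eta$. This case reduces to a deterministic horizon by stopping the barrier and switching off the driver at $\eta$.

\begin{thm}[El Karoui et al.\ \cite{EKPPQ}]\label{thm:ek}
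Suppose that on $[0,\eta]$ the driver $f$ is uniformly Lipschitz in $(y,z)$, the barrier $S$ is continuous, and $f(\cdot,0,0)$ and $S$ are bounded. For each $\xi\in L^2(\mcF_\eta)$ with $\xi\ge S_\eta$, the reflected BSDE on $[0,\eta]$ with terminal value $\xi$ has a unique solution $(Y,Z,K)$ in the usual space $\mcS^2\times\mcH^2\times\mcS^2$. The solution depends continuously on $\xi$, and $Y$ is non-decreasing in $(\xi,f)$.
\end{thm}

\section{Sums of stochastic Lipschitz coefficients\label{sec:sums}}

\begin{defn}
A coefficient $M$ is \emph{pathwise finite} if it has a version that satisfies \eqref{eq:pf}. A \emph{clock} for $M$ on $[0,T)$ is a non-increasing process $(R_t)_{t<T}$, with values in a countable set of ordinals, such that $\int_0^TM_t^2\ett_{[R_t=\alpha]}dt\le1$ a.s.\ for every $\alpha$.
\end{defn}

A coefficient dominated by a pathwise finite one is pathwise finite, as one sees by taking the minimum of two versions.

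\begin{rem}\label{rem:end}
For $M$ to be pathwise finite, it suffices that some version $m$ has the following property: for each path $x$, with any lifetime $u$, there is an $s<u$ with $\int_s^um(t,x)^2dt<\infty$. Indeed, $\tilde m(t,x):=m(t,x)\ett_{[\int_0^tm(s,x)^2ds<\infty]}$ is also a version. Given $x$, let $u'$ be the supremum of the times $t<u$ at which the indicator equals one. Then $\tilde m(\cdot,x)$ vanishes after $u'$. If $u'>0$, the property applied to the restriction of $x$ to $[0,u')$ shows that $\tilde m(\cdot,x)$ is square integrable on $[0,u')$.
\end{rem}

\subsection{Pathwise finite coefficients}

\begin{lem}\label{lem:suff}
Let $M$ be pathwise finite.
\begin{enumerate}[a)]
\item Let $\tau_0\le\tau_1\le\dots\le T$ be stopping times and let $(\Lambda_k)$ be a non-negative $(\mcF_{\tau_k})$-martingale with mean one. Then $\E\big[\Lambda_k\ett_{[A^M_{\tau_j}\ge j\text{ for all }j\le k]}\big]\to0$.
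\item If $\theta$ is a kernel and $\zeta\in\mcZ^M$, then $\theta+\zeta$ is a kernel.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m$ be a version satisfying \eqref{eq:pf}. The laws of $(\tau_j,W_{\cdot\wedge\tau_j})_{j\le k}$ under $\Lambda_kd\Prob$ form a consistent family on Polish spaces. Kolmogorov's theorem extends them to a law on sequences $(t_j,x_j)_{j\ge0}$. The limit in a) is the measure of the set of sequences such that, for all $j$,
\[
t_j\le t_{j+1}\le T,\qquad x_{j+1}=x_j\text{ on }[0,t_j],\qquad\int_0^{t_j}m(t,x_j)^2dt\ge j.
\]
Such a sequence would define a path with lifetime $\sup_jt_j$ that violates \eqref{eq:pf}. The set is therefore empty.

For b), fix $T$ and put $\tau_k:=\sigma^M_k$. By Lemma~\ref{lem:std}.a, $\zeta^k:=\theta+\zeta\ett_{[0,\tau_k]}$ is a kernel. Part a) with $\Lambda_k:=\mcE((\theta+\zeta)*W)_{\tau_k}$ gives $\bbQ^{\zeta^k}(\tau_k<T)\to0$, and Lemma~\ref{lem:std}.b applies.
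\end{proof}

\begin{lem}\label{lem:clock}
If $M$ has a clock on $[0,T)$ for every $T$, then $M$ is pathwise finite.
\end{lem}

\begin{proof}
Let $R$ be a clock on $[0,T)$. For each of its possible values $\alpha$, let $m_\alpha$ be a version of $M\ett_{[R=\alpha]}\ett_{[0,T)}$ and put $a_\alpha(t,x):=\int_0^tm_\alpha(s,x)^2ds$. Define $m^T\ge0$ by
\[
(m^T)^2:=\sum_\alpha m_\alpha^2\,\ett_{[a_\alpha\le1]}\,\ett_{[a_\beta=0\text{ for all }\beta<\alpha]},
\]
with $m^T:=0$ where the sum diverges. By the definition of a clock, $m^T$ is a version of $M\ett_{[0,T)}$.

Let $x$ be a path with lifetime $u$. If all $a_\alpha(\cdot,x)$ vanish on $[0,u)$, then $m^T(\cdot,x)=0$ a.e. Otherwise, let $\alpha$ be the least ordinal such that $a_\alpha(s,x)>0$ for some $s<u$. On $[s,u)$ the terms with larger index vanish, those with smaller index vanish a.e., and the term with index $\alpha$ has integral at most one. Hence Remark~\ref{rem:end} applies to $\sum_{T=1}^\infty m^T\ett_{[T-1,T)}$.
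\end{proof}

When there is no clock, one can keep gaining units of energy with positive conditional probability.

\begin{lem}\label{lem:trap}
Suppose that $M$ has no clock on $[0,T)$, and put $\sigma_n:=\sigma_n^M$. Then there are events $\Omega=D_0\supset D_1\supset\cdots$, with $D_n\in\mcF_{\sigma_n}$ and $D_n\subset[\sigma_n<T]$, such that $\Prob(D_{n'}|\mcF_{\sigma_n})>0$ a.s.\ on $D_n$ whenever $n'>n$.
\end{lem}

\begin{proof}
For countable ordinals $\alpha$ we define $E^\alpha_n\in\mcF_{\sigma_n}$ by
\[
E_n^0:=[\sigma_n<T],\qquad E_n^{\alpha+1}:=E_n^\alpha\cap[\Prob(E^\alpha_{n+1}|\mcF_{\sigma_n})>0],
\]
and by taking intersections at limit ordinals. Every event is a.s.\ contained in the set where its conditional probability is positive. Transfinite induction therefore gives
\begin{align}\label{eq:nest}
E^\alpha_{n+1}\subset E_n^{\alpha+1}\subset E_n^\alpha\quad\text{a.s.}
\end{align}
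The map $\alpha\mapsto\sum_n2^{-n}\Prob(E^\alpha_n)$ is non-increasing and cannot decrease strictly at uncountably many steps. Thus there is a countable $\alpha^*$ with $E_n^{\alpha^*+1}=E_n^{\alpha^*}=:D_n$ a.s.\ for all $n$. Up to null sets, the $D_n$ decrease and $\Prob(D_{n+1}|\mcF_{\sigma_n})>0$ on $D_n$. The tower property extends this to all $n'>n$. Since $\mcF_0$ is trivial, it remains to exclude $\Prob(D_0)=0$.

In that case all $D_n$ are null, so $\rho_n(\omega):=\min\{\alpha\le\alpha^*:\omega\notin E_n^\alpha\}$ is a.s.\ defined and $\mcF_{\sigma_n}$-measurable. Let $\omega\in E_n^0$ and $\rho_{n+1}(\omega)=\beta$. Outside a null set, \eqref{eq:nest} gives $\omega\in E_n^{\alpha+1}$ for all $\alpha<\beta$, and hence $\omega\in E_n^\beta$. Thus $\rho_{n+1}<\rho_n$ on $[\sigma_n<T]$. Setting $R_t:=\rho_n$ on $[\sigma_n,\sigma_{n+1})$ now defines a clock, a contradiction.
\end{proof}

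\subsection{Adding and exchanging summands}
We need two lemmas on changes of measure. The first steers the system into a possible event. The second shows that fast oscillations of the drift do not disturb the steering.

\begin{lem}\label{lem:steer}
Let $\sigma\le\tau\le T$ be stopping times, and let $\zeta$ have bounded energy and vanish after $\sigma$. Let $G\in\mcF_\sigma$ and $D\in\mcF_\tau$ satisfy $p:=\Prob(D|\mcF_\sigma)>0$ on $G$. Let $\chi$ be a bounded coefficient such that $\chi_t(\omega)>0$ exactly when $\omega\in G$ and $\sigma<t<\tau$. Then, for every $\delta>0$, there are $c>0$ and $\vartheta\in\mcZ^{c\chi}$ with
\[
\bbQ^{\zeta+\vartheta}(G\cap D)>\bbQ^\zeta(G)-\delta.
\]
\end{lem}

\begin{proof}
For $\eps>0$ the martingale $N_t:=\eps+\Prob(D|\mcF_t)$ has the form $N_0\mcE(\psi*W)$. With $\bar\vartheta:=\psi\ett_{[\chi>0]}$ we have $\mcE((\zeta+\bar\vartheta)*W)_T=\mcE(\zeta*W)_\sigma N_\tau/N_\sigma$ on $G$, so that
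\[
\E\big[\mcE((\zeta+\bar\vartheta)*W)_T\ett_{G\cap D}\big]=\E^{\bbQ^\zeta}\Big[\ett_G\frac{(1+\eps)p}{p+\eps}\Big].
\]
This exceeds $\bbQ^\zeta(G)-\delta$ when $\eps$ is small. Put $\vartheta:=\bar\vartheta\ett_{[|\psi|\le c\chi]}$. As $c\to\infty$, the exponential of $\zeta+\vartheta$ converges in probability to that of $\zeta+\bar\vartheta$, and Fatou's lemma gives the claim.
\end{proof}

\begin{lem}\label{lem:chatter}
Let $\zeta^j$ and $\zeta$ have energy at most $a$, and suppose that, almost surely, $\zeta^j\to\zeta$ weakly in $L^2([0,T];\R^d)$. Then $\bbQ^{\zeta^j}(H)\to\bbQ^\zeta(H)$ for every $H\in\mcF_T$.
\end{lem}

\begin{proof}
By martingale representation, $\bbQ^\zeta(H|\mcF_t)=\bbQ^\zeta(H)+\int_0^t\psi_sdW_s^\zeta$. This martingale is bounded, so $\int_0^T|\psi_t|^2dt$ has all moments under $\bbQ^\zeta$. By Lemma~\ref{lem:std}.a, $d\bbQ^{\zeta^j}/d\bbQ^\zeta$ has norm at most $e^{2a}$ in $L^2(\bbQ^\zeta)$. Hence $\int\psi\,dW^{\zeta^j}$ is a $\bbQ^{\zeta^j}$-martingale, and
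\[
|\bbQ^{\zeta^j}(H)-\bbQ^\zeta(H)|=\Big|\E^{\bbQ^{\zeta^j}}\Big[\int_0^T\psi_t(\zeta^j_t-\zeta_t)dt\Big]\Big|\le e^{2a}\Big\|\int_0^T\psi_t(\zeta^j_t-\zeta_t)dt\Big\|_{L^2(\bbQ^\zeta)}.
\]
The right-hand side tends to zero by dominated convergence.
\end{proof}

We come to the main construction. The coefficient $L$ below acts in short pulses, which are strong enough to steer through the events of Lemma~\ref{lem:trap}. Between the pulses we test for a drift that exceeds $B$ by a fraction of $M$, and $L$ is switched off for good at the first failed test.

\begin{prop}\label{prop:constr}
Let $B$ be admissible and suppose that $M$ has no clock on $[0,T)$. Then there is a continuous coefficient $L$, vanishing after $T$, such that
\begin{enumerate}[(i)]
\item $B+cL$ is admissible for every $c\ge0$;
\item $B\ett_{[M>0]}+\eps(L+M)$ is not admissible for any $\eps>0$.
\end{enumerate}
\end{prop}

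\begin{proof}
For $k\ge0$ put $\delta_k:=2^{-k-4}$, $a_k:=\delta_k^{-4}$ and $n_k:=\sum_{i<k}a_i$. With the events of Lemma~\ref{lem:trap}, let $\tau_k:=\sigma^M_{n_k}$ and $F_k:=D_{n_k}$. Then $\Prob(F_k)\to0$, and $\int_{\tau_k}^{\tau_{k+1}}M_t^2dt\le a_k$ with equality on $F_{k+1}$.

We fix two $1$-periodic functions. The function $h\ge0$ is continuous, has mean one and vanishes on $[\frac12,1]$. The function $r$ equals $0$ on $[0,\frac12)$, $1$ on $[\frac12,\frac34)$ and $-1$ on $[\frac34,1)$. Thus $hr=0$. By Fej\'er's lemma, the functions $h(jt)$, $r(jt)$ and $r(jt)^2$ converge weak-$*$ in $L^\infty([0,T])$ to $1$, $0$ and $\frac12$, respectively, as $j\to\infty$.

\medskip
\emph{Step 1: the induction.} We construct decreasing events $G_k\in\mcF_{\tau_k}$ with $G_k\subset F_k$, and drifts $\zeta^k$ of bounded energy that vanish after $\tau_k$. We start from $G_0:=\Omega$ and $\zeta^0:=0$. Given $G_k$ and $\zeta^k$, set
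\begin{align}\label{eq:chi}
\chi^k_t:=\ett_{G_k}\min\big\{(t-\tau_k)^+,(n_{k+1}-A^M_t)^+,(T-t)^+\big\},\qquad I^k:=\ett_{[\chi^k>0]}.
\end{align}
The process $\chi^k$ is bounded and continuous, and it is positive exactly when $G_k$ occurs and $\tau_k<t<\tau_{k+1}$. By Lemma~\ref{lem:steer} there are $c_k>0$ and $\vartheta\in\mcZ^{c_k\chi^k}$, and then a large constant $\kappa$, such that
\[
\bbQ^{\zeta^k+\vartheta}(H)>\bbQ^{\zeta^k}(G_k)-\delta_k,\qquad\text{where }H:=G_k\cap F_{k+1}\cap[A^B_T<\kappa].
\]
Put $\hat B:=B\ett_{[M>0]}\ett_{[A^B<\kappa]}$ and, for $j\ge1$,
\[
\zeta^{k,j}_t:=\zeta^k_t+h(jt)\vartheta_t+r(jt)I^k_t(\hat B_t+\delta_kM_t)e_1.
\]
These drifts have energies bounded uniformly in $j$, and they converge a.s.\ weakly in $L^2$ to $\zeta^k+\vartheta$. By Lemma~\ref{lem:chatter}, $\bbQ^{\zeta^{k,j}}(H)\to\bbQ^{\zeta^k+\vartheta}(H)$. On $H$ we have $\int_0^Tr(jt)^2I^k_tM_t^2dt\to a_k/2$. By Lemma~\ref{lem:std}.a, the part of $H$ where this integral is below $3a_k/8$ therefore has $\bbQ^{\zeta^{k,j}}$-probability tending to zero. We can thus fix $j_k$ such that $\zeta^{k+1}:=\zeta^{k,j_k}$ and $\gamma^k_t:=r(j_kt)I^k_tM_te_1$ satisfy
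\begin{align}\label{eq:stage}
\bbQ^{\zeta^{k+1}}\Big(H\cap\Big[\int_0^T|\gamma^k_t|^2dt\ge\tfrac38a_k\Big]\Big)>\bbQ^{\zeta^k}(G_k)-\delta_k.
\end{align}
We define the test by
\[
X_k:=\int_0^T\gamma^k_tdW_t-\int_0^T|\gamma^k_t|B_tdt,\qquad G_{k+1}:=G_k\cap F_{k+1}\cap[X_k\ge\tfrac18\delta_ka_k].
\]
For every kernel $\theta$ we have
\begin{align}\label{eq:test}
X_k=\int_0^T\gamma^k_tdW^\theta_t+\int_0^T(\gamma^k_t\theta_t-|\gamma^k_t|B_t)dt,
\end{align}
and the first term has second moment at most $a_k$ under $\bbQ^\theta$.

Take $\theta=\zeta^{k+1}$. Since $hr=0$ and $r^2=|r|$, the second term of \eqref{eq:test} equals $\delta_k\int_0^T|\gamma^k_t|^2dt$ on $H$. On the event in \eqref{eq:stage}, the test can therefore fail only if the first term is below $-\delta_ka_k/4$. By Chebyshev's inequality this has probability at most $16\delta_k^2\le\delta_k$. Hence $\bbQ^{\zeta^{k+1}}(G_{k+1})\ge\bbQ^{\zeta^k}(G_k)-2\delta_k$, and summing gives
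\begin{align}\label{eq:survive}
\bbQ^{\zeta^k}(G_k)\ge\tfrac34\quad\text{for all }k.
\end{align}
Finally, we let
\[
L_t:=\sum_{k\ge0}\delta_k^{-1}c_k\,h(j_kt)\chi^k_t.
\]
Almost surely $\tau_k=T$ for all large $k$. The sum then has finitely many non-zero terms, so $L$ is a continuous coefficient.

\medskip
\emph{Step 2: proof of (ii).} Let $\zeta$ be the drift that equals $\zeta^k$ on $[0,\tau_k]$ for each $k$ and vanishes after $T$. By \eqref{eq:survive} and Lemma~\ref{lem:std}.c it is not a kernel. By Lemma~\ref{lem:std}.a, neither is $\zeta-\zeta^k$. Since $|\zeta-\zeta^k|\le B\ett_{[M>0]}+\delta_k(L+M)$ and $\delta_k\to0$, we obtain (ii).

\medskip
\emph{Step 3: proof of (i).} Let $\theta=\theta'+\theta''$ with $\theta'\in\mcZ^B$ and $\theta''\in\mcZ^{cL}$. As $L$ is bounded on $[0,\tau_{k+1}]$, the drift $\theta^k:=\theta'+\theta''\ett_{[0,\tau_{k+1}]}$ is a kernel. It coincides with $\theta$ outside $G_{k+1}$. Where $\gamma^k\neq0$ we have $L=0$, and so $|\theta^k|\le B$. The second term of \eqref{eq:test} is thus non-positive for $\theta^k$, and Chebyshev's inequality gives
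\[
\bbQ^{\theta^k}(G_{k+1})\le\frac{a_k}{(\delta_ka_k/8)^2}=64\delta_k^2\to0.
\]
Lemma~\ref{lem:std}.b, applied with any horizon $T'\ge T$, shows that $\theta$ is a kernel.
\end{proof}

\begin{thm}\label{thm:main}
Let $B$ be admissible, let $B'$ be a coefficient and put $M:=(B'-B)^+$. The following are equivalent:
\begin{enumerate}[a)]
\item $L+B'$ is admissible for every coefficient $L$ such that $L+B$ is admissible.
\item Statement a) holds for continuous $L$.
\item $M$ has a clock on $[0,T)$ for every $T$.
\item $M$ is pathwise finite.
\end{enumerate}
In particular, adding a given coefficient preserves admissibility of every admissible coefficient if and only if the given coefficient is pathwise finite.
\end{thm}

\begin{proof}
Clearly a) implies b). If c) fails, Proposition~\ref{prop:constr} gives a continuous $L$ such that $L+B$ is admissible and $B\ett_{[M>0]}+L+M$ is not. The latter process is at most $L+B'$, so b) fails. Lemma~\ref{lem:clock} shows that c) implies d). Finally, $L+B'\le(L+B)+M$, so d) implies a) by Lemma~\ref{lem:suff}.b.
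\end{proof}

A simpler form of the construction settles the corresponding question for a single exponential.

\begin{thm}\label{thm:kernel}
Let $\zeta$ be a drift. Then $\theta+\zeta$ is a kernel for every kernel $\theta$ if and only if $|\zeta|$ is pathwise finite.
\end{thm}

\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}.b. If $M:=|\zeta|$ is not pathwise finite, then by Lemma~\ref{lem:clock} it has no clock on some $[0,T)$. Take $\delta_k,a_k,\tau_k,F_k$ as in the proof of Proposition~\ref{prop:constr}, and set $G_0:=\Omega$ and $\nu^0:=0$. Given $G_k$ and $\nu^k$, define $\chi^k$ and $I^k$ by \eqref{eq:chi}. Lemma~\ref{lem:steer} provides $\vartheta^k\in\mcZ^{c_k\chi^k}$ such that $\nu^{k+1}:=\nu^k+\vartheta^k$ satisfies $\bbQ^{\nu^{k+1}}(G_k\cap F_{k+1})>\bbQ^{\nu^k}(G_k)-\delta_k$. Let
\[
G_{k+1}:=G_k\cap F_{k+1}\cap\Big[\int_{\tau_k}^{\tau_{k+1}}\zeta_tdW_t^{\nu^{k+1}}\ge-\tfrac12a_k\Big].
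\]
The last condition fails with $\bbQ^{\nu^{k+1}}$-probability at most $4/a_k\le\delta_k$. Hence $\bbQ^{\nu^k}(G_k)\ge\frac34$ for all $k$.

Put $\theta:=\sum_k(\vartheta^k-I^k\zeta)$. On $G_k$ we have $\theta+\zeta=\nu^k$ a.e.\ on $[0,\tau_k]$, so $\theta+\zeta$ is not a kernel by Lemma~\ref{lem:std}.c. On the other hand, $\theta^k:=\theta\ett_{[0,\tau_{k+1}]}$ has bounded energy and equals $\theta$ outside $G_{k+1}$. On $G_{k+1}$,
\[
\int_{\tau_k}^{\tau_{k+1}}\zeta_tdW_t^{\theta^k}=\int_{\tau_k}^{\tau_{k+1}}\zeta_tdW_t^{\nu^{k+1}}+a_k\ge\tfrac12a_k.
\]
Thus $\bbQ^{\theta^k}(G_{k+1})\le4/a_k$, and $\theta$ is a kernel by Lemma~\ref{lem:std}.b.
\end{proof}

\begin{rem}
Clocks with arbitrarily large countable values are needed. Let $t_k:=1-2^{-k}$ and let $\rho_0$ be a countable ordinal. Use $W_{t_{k+1}}-W_{t_k}$ to draw $\rho_{k+1}<\rho_k$, giving each possible value positive probability, and put $\rho_{k+1}:=0$ if $\rho_k=0$. Let $M^2:=2/(t_{k+1}-t_k)$ on $[t_k,t_{k+1})$ when $\rho_k>0$, and $M:=0$ elsewhere. Then $M$ is pathwise finite. Any clock on $[0,1)$ satisfies $R_{t_{k+1}}<R_{t_k}$ on $[\rho_k>0]$. Induction on the value of $\rho_k$ gives $R_{t_k}\ge\rho_k$, and in particular $R_0\ge\rho_0$.
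\end{rem}

\subsection{The shape of the admissible class}
The next result implies that the convex hull of the admissible class contains every coefficient. The proof uses alternating long blocks, as does Bartoszy\'nski's decomposition of a null set into two small sets \cite{Bar}.

\begin{prop}\label{prop:split}
Every coefficient $L$ is a sum $L^1+L^2$ of coefficients such that $cL^1$ and $cL^2$ are admissible for all $c\ge0$. If $L$ is continuous, then $L^1$ and $L^2$ can be chosen continuous.
\end{prop}

\begin{proof}
Let $a_0:=0$ and choose $a_{k+1}\ge a_k+2$ such that $\Prob(A^L_k\ge a_{k+1})\le4^{-k}e^{-k^2(a_k+1)}$. Take continuous $\varphi_1,\varphi_2\ge0$ with sum one, such that $\varphi_i=0$ on $[a_k+1,a_{k+1}]$ whenever $k\equiv i$ modulo $2$. Set $L^i:=\varphi_i(A^L)L$.

Let $\zeta\in\mcZ^{cL^i}$ and $T>0$, and take $k\ge c\vee T$ with $k\equiv i$. The drift $\zeta^k:=\zeta\ett_{[A^L\le a_{k+1}]}$ has energy at most $k^2(a_k+1)$. It equals $\zeta$ on $[0,T]$ outside $G_k:=[A^L_T\ge a_{k+1}]$. Lemma~\ref{lem:std}.a gives $\bbQ^{\zeta^k}(G_k)\le2^{-k}$, and Lemma~\ref{lem:std}.b applies.
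\end{proof}

We order $\R^n$ componentwise and call $C\subset\R^n_+$ \emph{downward closed} if $0\le c'\le c\in C$ implies $c'\in C$.

\begin{thm}\label{thm:region}
A set $C\subset\R_+^n$ has the form $\{c\in\R^n_+:\sum_ic_iL^i\text{ is admissible}\}$ for some coefficients $L^1,\dots,L^n$ if and only if it is a downward closed $G_\delta$ set containing $0$. The coefficients can then be chosen continuous.
\end{thm}

\begin{proof}
We write $c\cdot L:=\sum_ic_iL^i$.

\emph{Necessity.} Only the $G_\delta$ property needs proof. Fix $T$, let $\sigma_k:=\sigma_k^{L^1+\dots+L^n}$ and put
\[
u^T_k(c):=\sup_{\zeta\in\mcZ^{c\cdot L}}\E\big[\mcE(\zeta*W)_{\sigma_k}\ett_{[\sigma_k<T]}\big].
\]
Writing $\zeta=(c\cdot L)\nu$ with $|\nu|\le1$, we get $|u^T_k(c)-u^T_k(c')|^2\le e^{k|c-c'|^2}-1$ from Lemma~\ref{lem:std}.a. So $u^T_k$ is continuous, and it suffices to show that $c\cdot L$ is admissible if and only if $\inf_ku^T_k(c)=0$ for every integer $T\ge1$. The ``if'' part is Lemma~\ref{lem:std}.b.

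For the converse we use the convexity and closedness of the set of densities, as in \cite{Ben,DV}. Suppose that $u^T_k(c)>\delta>0$ for all $k$, and let $\Lambda^k$ be an exponential that witnesses the $k$th inequality. For fixed $j$, the sequence $(\Lambda^k_{\sigma_j})_k$ is bounded in $L^2$, and $\E[\Lambda^k_{\sigma_j}\ett_{[\sigma_j<T]}]>\delta$ when $k\ge j$. Apply weak compactness and Mazur's lemma in a weighted direct sum of the spaces $L^2(\mcF_{\sigma_j})$. This gives convex combinations of $\Lambda^k,\Lambda^{k+1},\dots$ that converge in $L^2$ at every $\sigma_j$ as $k\to\infty$. Each combination satisfies
\[
d\Lambda_t=\psi_tdW_t,\qquad\Lambda_0=1,\qquad\Lambda\ge0,\qquad|\psi|\le(c\cdot L)\Lambda
\]
for some $\psi$. By the It\^o isometry and Doob's inequality, so does the limit. The limit is therefore $\mcE(\zeta*W)$ on $[0,T]$ for some $\zeta\in\mcZ^{c\cdot L}$, and $\E[\mcE(\zeta*W)_{\sigma_j}\ett_{[\sigma_j<T]}]\ge\delta$ for all $j$. By Lemma~\ref{lem:std}.c, $c\cdot L$ is not admissible.

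\emph{Sufficiency.} If $C=\R^n_+$, take $L^i=0$. Otherwise, write $\R^n_+\setminus C=\bigcup_{p\ge1}\Gamma_p$ with non-empty compact sets $\Gamma_p$. Let $t_k:=1-2^{-k}$ for $k\ge1$. Let $\pi$ be an $\mcF_{t_1}$-measurable positive integer that takes every value with positive probability. Choose continuous functions $h_{k,1},\dots,h_{k,n}\ge0$ with disjoint supports in $(t_k,t_{k+1})$ and $\int h_{k,i}^2dt=16^k$. Define
\begin{gather*}
X_k:=\Big(16^{-k}\int h_{k,i}(t)e_1dW_t\Big)_{i\le n},\qquad G_k:=[\operatorname{dist}(X_j,\Gamma_\pi)\le2^{-j}\text{ for all }j<k],\\
L^i:=\sum_{k\ge1}\ett_{G_k}h_{k,i}.
\end{gather*}

Let $c\in C$ and $|\zeta|\le c\cdot L$, and put $\zeta^k:=\zeta\ett_{[0,t_{k+1}]}$. Under $\bbQ^{\zeta^k}$ the law of $\pi$ is unchanged, and $X_k\le c+4^{-k}N_k$ for a standard Gaussian vector $N_k$. As $C$ is downward closed, each $\Gamma_p$ has a distance $\kappa_p>0$ from $\{x\in\R^n:x\le c\}$. Hence
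\[
\bbQ^{\zeta^k}(G_{k+1})\le\bbQ^{\zeta^k}\big(\kappa_\pi\le2^{-k}+4^{-k}|N_k|\big)\to0.
\]
For $c=0$ this shows that the sums defining $L^i$ a.s.\ have finitely many non-zero terms, so the $L^i$ are continuous coefficients. For general $c\in C$ it shows, by Lemma~\ref{lem:std}.b, that $c\cdot L$ is admissible.

Now let $c\in\Gamma_p$ and $\zeta:=(c\cdot L)e_1$. For $j\le k$ we have $X_j=c+4^{-j}N_j$ on $G_j$, where $\pi,N_1,\dots,N_k$ are independent under $\bbQ^{\zeta^k}$. With $N$ standard Gaussian, this gives
\[
\bbQ^{\zeta^k}(G_{k+1})\ge\Prob(\pi=p)\prod_{j\ge1}\Prob(|N|\le2^j)>0.
\]
By Lemma~\ref{lem:std}.c, $c\cdot L$ is not admissible.
\end{proof}

\section{Application to robust optimal stopping\label{sec:appl}}
Suppose that a stopper receives the reward $S$ while an opponent chooses a drift in $\mcZ^L$. The Hamiltonian of this problem is $\inf_{|\zeta|\le L_t}\zeta z=-L_t|z|$, and the associated equation is \eqref{eq:rbsde} with this driver (compare \cite[Section 4]{Per}). A second source of ambiguity, of radius $M$, replaces $L$ by $L+M$. We first test some common choices of $M$ for pathwise finiteness and then return to the equation.

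\subsection{Markovian and linear growth coefficients}

\begin{prop}\label{prop:markov}
Let $b\ge0$ be a Borel function such that $M_t:=b(t,W_t)$ is a coefficient, and let $\bar b(t):=\|b(t,\cdot)\|_{L^\infty(\R^d)}$. Then $M$ is pathwise finite if and only if for every $u>0$ there is an $s<u$ with $\int_s^u\bar b(t)^2dt<\infty$. In particular, a coefficient $b(W_t)$ is pathwise finite if and only if $b$ is essentially bounded.
\end{prop}

\begin{proof}
For sufficiency, apply Remark~\ref{rem:end} to the version $b(t,x_t)\wedge\bar b(t)$.

If the condition fails at $u$, choose $0=s_0<s_1<\dots<u$ with $\int_{s_k}^{s_{k+1}}\bar b(t)^2dt>1$. Let $H_k:=[\int_{s_k}^{s_{k+1}}M_t^2dt>1]$. It suffices to show that $p_k:=\Prob(H_k|\mcF_{s_k})>0$ a.s. Indeed, the martingale $\Lambda_k:=\prod_{j<k}\ett_{H_j}/p_j$ then violates the conclusion of Lemma~\ref{lem:suff}.a.

Fix $k$ and a starting point $W_{s_k}=x$. Truncating $b$ at a high level, we may assume that it is bounded on $[s_k,s_{k+1}]\times\R^d$. Let $\varphi(t,\mu,v)$ be the mean of $b(t,\cdot)^2$ under the Gaussian law with mean $\mu$ and covariance $vI$, where $v>0$. It is bounded and continuous in $(\mu,v)$. By Lebesgue's differentiation theorem, its supremum over rational $(\mu,v)$ is $\bar b(t)^2$. Hence there are measurable functions $\mu,v$ with
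\[
\int_{s_k}^{s_{k+1}}\varphi(t,\mu(t),v(t))dt>1.
\]
By approximation in measure we can take them smooth, with $v>0$ on $(s_k,s_{k+1}]$, and with $\mu(t)=x$ and $v(t)=t-s_k$ near $s_k$. The solution of the linear equation
\[
dX_t=\Big(\mu'(t)+\frac{v'(t)-1}{2v(t)}(X_t-\mu(t))\Big)dt+dW_t,\qquad X_{s_k}=x,
\]
is Gaussian with mean $\mu(t)$ and covariance $v(t)I$. Thus $\int_{s_k}^{s_{k+1}}b(t,X_t)^2dt>1$ with positive probability. The law of $X$ is equivalent to that of Brownian motion started from $x$, and so $p_k>0$.
\end{proof}

Let $M^*_t:=1+\sup_{s\le t}|W_s|$. By Bene\v s' theorem \cite{Ben}, all multiples of $M^*$ are admissible. As a summand, however, $M^*$ can have any critical multiple.

\begin{cor}\label{cor:benes}
For every $k\ge0$ there is a continuous coefficient $L$, all of whose multiples are admissible, such that for $c\ge0$ the coefficient $L+cM^*$ is admissible if and only if $c\le k$.
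\end{cor}

\begin{proof}
Since $M^*\ge|W|$, Proposition~\ref{prop:markov} shows that $M^*$ is not pathwise finite. By Lemma~\ref{lem:clock} it has no clock on some $[0,T)$. Apply Proposition~\ref{prop:constr} with $B=kM^*$ and $M=M^*$.
\end{proof}

\begin{rem}
Say that $B$ is BMO if, for each $T$, the variables $\E[A^B_T-A^B_\tau|\mcF_\tau]$ are bounded uniformly over stopping times $\tau\le T$. BMO coefficients need not be pathwise finite either: take $b(e_1W_t)$ with $b\in L^2(\R)$ non-negative, continuous and unbounded.

The two classical conditions are nevertheless compatible with each other: $B+cM^*$ is admissible whenever $B$ is BMO. Indeed, each $\theta\in\mcZ^B$ is a kernel with $\mcE(\theta*W)_T\in L^p$ for some $p>1$ \cite[Theorems 2.3 and 3.1]{Kaz}. By H\"older's inequality, $(M^*_T)^2$ has an exponential moment under $\bbQ^\theta$. For $\zeta\in\mcZ^{cM^*}$, Novikov's criterion then applies to $\mcE(\zeta*W^\theta)$ on each interval of a fine partition of $[0,T]$. In particular, the coefficient $L$ in Corollary~\ref{cor:benes} cannot be BMO.
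\end{rem}

\subsection{The corresponding reflected BSDE\label{sec:rbsde}}
Fix a discount rate $\lambda>0$ and a continuous coefficient $L$.

\begin{ass}\label{ass:data}
The driver $f$ is non-increasing in $y$, and for some continuous coefficient $L^y$ it satisfies
\[
|f(t,y,z)-f(t,y',z')|\le L^y_t|y-y'|+L_t|z-z'|.
\]
The barrier $S$ is continuous, and $|f(t,0,0)|+|S_t|\le C_0e^{-\lambda t}$ for a constant $C_0$.
\end{ass}

By a solution of \eqref{eq:rbsde} we mean a triple in which $Y$ is continuous with $e^{\lambda t}|Y_t|$ bounded by a constant, $|Z|$ is a coefficient, and $K$ is continuous and non-decreasing with $K_0=0$. We say that \eqref{eq:rbsde} is \emph{well posed for $L$} if it has exactly one solution for all data satisfying Assumption~\ref{ass:data}.

The next lemma links this notion to admissibility. Its arguments are familiar: truncation and change of measure as in \cite{Per}, and a second solution produced by a strict local martingale, as in \cite{Xing}.

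\begin{lem}\label{lem:wp}
If $L$ is admissible, then \eqref{eq:rbsde} is well posed for $L$. If it is not, then the robust stopping equation with $f(t,y,z)=-L_t|z|$ and $S_t=-e^{-\lambda t}$ has at least two solutions.
\end{lem}

\begin{proof}
Let $\eta_l:=\inf\{t:L^y_t\vee L_t\ge l\}\wedge l$, and let $Y^l$ solve the reflected BSDE on $[0,\eta_l]$ with terminal value $S_{\eta_l}$. The function $g(t):=C_0(1+1/\lambda)e^{-\lambda t}$ dominates $S$. With $Z=0$ and $K=0$, it solves the equation with driver $f(t,y,z)-f(t,g(t),0)-g'(t)\ge f(t,y,z)$. Theorem~\ref{thm:ek} therefore gives $S\le Y^l\le Y^{l+1}\le g$ on $[0,\eta_l]$. By continuous dependence on the terminal value, the triples converge on each $[0,\eta_l]$, and the limit $(Y,Z,K)$ is a solution of \eqref{eq:rbsde}.

Suppose that $L$ is admissible and let $(Y',Z',K')$ be another solution. Choose $\zeta\in\mcZ^L$ with $\zeta(Z-Z')=L|Z-Z'|$. On $[Y>Y']$ we have $dK=0$ and $f(t,Y,Z)-f(t,Y',Z')\le\zeta(Z-Z')$. By Tanaka's formula, $(Y-Y')^+$ is a bounded $\bbQ^\zeta$-submartingale on each $[0,T]$. Hence $(Y_t-Y'_t)^+$ is at most a fixed constant times $e^{-\lambda T}$ for every $T\ge t$, and so $Y\le Y'$. By symmetry $Y=Y'$, which implies $Z=Z'$ and $K=K'$.

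Suppose instead that $\E[\mcE(\zeta*W)_T]<1$ for some $\zeta\in\mcZ^L$ and some $T$, and take the stated data. The zero triple is a solution. Put
\[
U_t:=-e^{-\lambda T}\Big(1-\frac{\E[\mcE(\zeta*W)_T|\mcF_t]}{\mcE(\zeta*W)_t}\Big)\ett_{[0,T]}(t).
\]
Then $U$ is continuous, $S\le U\le0$ and $U_0<0$. Since $\mcE(\zeta*W)U$ is a local martingale, It\^o's formula shows that $U$ solves the equation with driver $\zeta_tz\ge-L_t|z|$ and $K=0$. As $U$ is bounded, its integrand belongs to $\mcH^2$ on each $[0,\eta_l]$. Comparison gives $Y^l\le U$ there, so the solution constructed above has $Y_0<0$.
\end{proof}

\begin{thm}
In the following statements all coefficients are continuous.
\begin{enumerate}[a)]
\item A coefficient $M$ is pathwise finite if and only if \eqref{eq:rbsde} is well posed for $L+M$ whenever it is well posed for $L$.
\item Every coefficient is a sum of two coefficients for each of which \eqref{eq:rbsde} is well posed.
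\item For every $k\ge0$ there is a coefficient $L$ such that \eqref{eq:rbsde} is well posed for $L+cM^*$ when $0\le c\le k$, while for $c>k$ the robust stopping equation with driver $-(L_t+cM^*_t)|z|$ and barrier $-e^{-\lambda t}$ has at least two solutions.
\end{enumerate}
\end{thm}

\begin{proof}
Combine Lemma~\ref{lem:wp} with Theorem~\ref{thm:main}, Proposition~\ref{prop:split} and Corollary~\ref{cor:benes}, respectively.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bar} T.~Bartoszy\'nski. On covering of real line by null sets. \emph{Pacific J. Math.}, 131, 1988.
\bibitem{BX} E.~Bayraktar and H.~Xing. Necessary and sufficient conditions for the martingale property of stochastic exponentials driven by multi-dimensional diffusions. arXiv:2611.07083, 2026.
\bibitem{BK} C.~Bender and M.~Kohlmann. BSDEs with stochastic Lipschitz condition. CoFE Discussion Paper, University of Konstanz, 2000.
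\bibitem{Ben} V.~E. Bene\v s. Existence of optimal stochastic control laws. \emph{SIAM J. Control}, 9, 1971.
\bibitem{BC} P.~Briand and F.~Confortola. BSDEs with stochastic Lipschitz condition and quadratic PDEs in Hilbert spaces. \emph{Stochastic Process. Appl.}, 118, 2008.
\bibitem{CS} A.~S. Cherny and A.~N. Shiryaev. On criteria for the uniform integrability of Brownian stochastic exponentials. In \emph{Optimal Control and Partial Differential Equations}. IOS Press, 2001.
\bibitem{Del} C.~Dellacherie. Les d\'erivations en th\'eorie descriptive des ensembles et le th\'eor\`eme de la borne. In \emph{S\'eminaire de Probabilit\'es XI}. Springer, 1977.
\bibitem{DV} T.~Duncan and P.~Varaiya. On the solutions of a stochastic control system. \emph{SIAM J. Control}, 9, 1971.
\bibitem{EHO} B.~El Asri, S.~Hamad\`ene, and K.~Oufdil. On the stochastic control-stopping problem. \emph{J. Differential Equations}, 336, 2022.
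\bibitem{EKPPQ} N.~El Karoui, C.~Kapoudjian, E.~Pardoux, S.~Peng, and M.~C. Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.}, 25, 1997.
\bibitem{Fol} H.~F\"ollmer. The exit measure of a supermartingale. \emph{Z. Wahrsch. Verw. Gebiete}, 21, 1972.
\bibitem{HLW} S.~Hamad\`ene, J.-P. Lepeltier, and Z.~Wu. Infinite horizon reflected backward stochastic differential equations and applications in mixed control and game problems. \emph{Probab. Math. Statist.}, 19, 1999.
\bibitem{Kaz} N.~Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Lecture Notes in Mathematics 1579. Springer, 1994.
\bibitem{MU} A.~Mijatovi\'c and M.~Urusov. On the martingale property of certain local martingales. \emph{Probab. Theory Related Fields}, 152, 2012.
\bibitem{PP} E.~Pardoux and S.~Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, 14, 1990.
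\bibitem{Per} M.~Perninge. A note on reflected BSDEs in infinite horizon with stochastic Lipschitz coefficients. arXiv preprint, March 2021.
\bibitem{Rob} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem{Ruf} J.~Ruf. The martingale property in the context of stochastic differential equations. \emph{Electron. Commun. Probab.}, 20, 2015.
\bibitem{War} J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\bibitem{Xing} H.~Xing. On backward stochastic differential equations and strict local martingales. \emph{Stochastic Process. Appl.}, 122, 2012.
\bibitem{ZLHF} Y.~Zhang, X.~Li, Y.~Hu, and S.~Fan. Solvability of BSDEs with possibly unbounded stochastic coefficients on a general weighted $L^p$ space. arXiv:2603.13873, 2026.
\bibitem{ZZF} Y.~Zhang, Z.~Zhu, and S.~Fan. Weighted $L^p$ solutions of scalar BSDEs with general unbounded stochastic coefficients. arXiv:2608.00420, 2026.
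\end{thebibliography}
\end{document}
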